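# A Two-Neuron Recurrent Network with Attractive Periodic Orbits of Every Period Greater than One

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the fixed-point analysis of two-neuron sigmoid networks by Tiňo, Horne and Giles (2001) can be extended to attractive periodic sets. We prove that there is a single discrete-time network, with one inhibitory and one excitatory logistic neuron and constant inputs, that has an attractive orbit of every least period $n\ge2$. So neither the number of attractive periodic sets nor their periods can be bounded by any function of the weights and inputs. For $n\geq 3$ our orbit avoids the corner regions associated with attractive fixed points, and all but at most two of its points lie in the central region associated with repulsive ones. With three or more neurons, and some zero weights, period one can be included. The network has a globally resonant homoclinic tangency, which Muni, McLachlan and Simpson asked to find in a map arising from applications. Its weights are large and exactly tuned, and are obtained by a topological existence argument.

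## 1 Introduction

A recurrent network that repeatedly reads one input symbol iterates a fixed map. If it is to count the symbols modulo $n$ in a stable way, the natural device is an attractive orbit of period $n$ (Casey, 1996). The set of periods of the attractive orbits therefore says much about what a given network can represent.

Tiňo, Horne and Giles (2001) studied attractive sets of sigmoid networks at two levels of detail. For two neurons, they divided the state space into corner, side and central regions. Under conditions on the weights, these correspond to attractive, saddle and repulsive fixed points. For attractive orbits of arbitrary period, they proved only that some point of the orbit lies outside a central hypercube. It is natural to hope for a finite description of the attractive periodic sets, at least for two neurons, where there are just six parameters.

Several kinds of complicated behavior are already known.

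- *Chaos and coexistence.* Wang (1991) proved period doubling to chaos in an excitatory–inhibitory pair as a parameter varies. Pasemann (2002) documented coexisting attractors of small networks numerically.
- *Many cycles in large state spaces.* Large finite families of stable cycles occur in two-neuron networks with delays (Wu & Zhang, 2004) and in large binary networks (Kumar et al., 2026).
- *Infinitely many attractive orbits of planar maps.* These arise near homoclinic tangencies (Newhouse, 1979). The theory supplies an unbounded sequence of periods, without prescribing it.
- *All large periods.* Gonchenko and Shilnikov (2005) found a "global resonance" that gives area-preserving maps elliptic orbits of all sufficiently large periods. Muni, McLachlan and Simpson (2021) found the corresponding conditions for attractive orbits. Their examples are assembled piecewise for the purpose. They left open whether the phenomenon occurs in a prototypical map or one derived from an application (Muni et al., 2021, 2022).

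In this paper we show that one two-neuron logistic network has attractive orbits of all the periods $2,3,4,\dots$ at once (Theorem 1). The mechanism is the one identified by Gonchenko and Shilnikov and by Muni et al. Its use of a saddle with reciprocal rates of expansion and contraction also recalls the counting networks of Rodriguez, Wiles and Elman (1999). Our contribution is to realize all the necessary conditions with the six available parameters, and to make the estimates uniform enough to reach the short periods too.

Sections 2 and 3 fix the notation and introduce a family of networks. Sections 4 and 5 analyze the two parts of an orbit: a passage near the saddle and a three-step excursion. Section 6 joins them. Section 7 draws the consequences for the results of Tiňo et al., and Section 8 relates the example to homoclinic theory.

## 2 Basic definitions

A point has *least period* $n$ under a map $F$ if it is fixed by $F^n$ and by no smaller positive iterate. The eigenvalues of $DF^n$ at the point are the *multipliers* of its orbit. The orbit is *attractive* if all multipliers have modulus less than one.

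Besides elementary complex analysis and the contraction principle, we use the Poincaré–Miranda theorem (Miranda, 1940). It states that continuous functions $e_1,\dots,e_m$ on a closed box in $\mathbb R^m$ have a common zero if each $e_i$ is positive on one of the two faces normal to the $i$-th axis and negative on the other.

Our networks depend on a large number $L$, and on four parameters in a box $\mathcal B$. These determine a number $K=e^{L/2+O(\log L)}$. All asymptotic statements refer to $L\to\infty$. **They are uniform over $\mathcal B$ and over the period.**

We write $\tilde O(r)$ for $O(L^C|r|)$ with an absolute constant $C$. A quantity is *negligible* if it is $\tilde O(1/K)$, and $\approx$ denotes equality up to a negligible term. By Cauchy's estimates, a relation $\approx$ between holomorphic functions on a polydisc of radius at least $L^{-2}$ may be differentiated on the polydisc of half the radius.

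A function is *uniform* if

- it is holomorphic on a polydisc about the origin, with radius and bound independent of $L$ and the parameters;
- it is real for real arguments and depends continuously on the parameters.

The following operations preserve uniformity, possibly on a smaller polydisc: composition with an inner map fixing the origin, division by a coordinate on whose zero set the function vanishes, taking the logarithm of a function equal to one at the origin, and inversion of a map tangent to the identity at the origin. We shrink polydiscs only finitely many times.

## 3 The model

Let $g(\ell)=1/(1+e^{-\ell})$, applied to vectors coordinatewise. The network is

$$
\begin{pmatrix}x'\\y'\end{pmatrix}=g\left(W\begin{pmatrix}x\\y\end{pmatrix}+t\right),\qquad W=(w_{ij}),\quad t\in\mathbb R^2. \tag{1}
$$

Primes on state variables denote the next time step. The other transfer functions considered by Tiňo et al., including $\tanh$, give the same class of maps up to an affine change of state.

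### 3.1 Coordinates centered at a saddle point

Take $x_*,y_*\in(0,1)$, $\gamma>0$, $\theta\in\mathbb R$ and $K>1$, and put

$$\sigma=-K,\qquad \lambda=1/\sigma.$$

Let $M$ have eigenvectors $e_u=(1,1)^T$ and $e_s=(-\theta,1-\theta)^T$, with eigenvalues $\sigma$ and $\lambda$:

$$
M=\begin{pmatrix}\sigma(1-\theta)+\lambda\theta&\theta(\sigma-\lambda)\\(1-\theta)(\sigma-\lambda)&\sigma\theta+\lambda(1-\theta)\end{pmatrix}.
$$

Set

$$
W=\operatorname{diag}(1,\gamma)\;M\;\operatorname{diag}\big(x_*(1-x_*),\ \gamma y_*(1-y_*)\big)^{-1}, \tag{2}
$$

and choose $t$ so that $(x_*,y_*)$ is a fixed point.

Define $U,V$ by $x=g(g^{-1}(x_*)+U)$ and $y=g(g^{-1}(y_*)+\gamma V)$. Then (1) becomes $(U',V')^T=M(h_1(U),h_2(V))^T$, where

$$
h_1(U)=\frac{e^U-1}{1-x_*+x_*e^U},\qquad h_2(V)=\frac{e^{\gamma V}-1}{\gamma(1-y_*+y_*e^{\gamma V})}. \tag{3}
$$

We have $h_i(0)=0$ and $\log h_i'(r)=\kappa_ir-m_ir^2+O(r^3)$, with

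$$
\kappa_1=1-2x_*,\quad m_1=x_*(1-x_*),\quad \kappa_2=\gamma(1-2y_*),\quad m_2=\gamma^2y_*(1-y_*).
$$

Finally, write $U=s-\theta z$ and $V=s+(1-\theta)z$. The network map is then

$$
F(s,z)=(\sigma\eta,\lambda\zeta),\qquad \eta=(1-\theta)h_1(U)+\theta h_2(V),\quad \zeta=h_2(V)-h_1(U). \tag{4}
$$

We use the letter $F$ for this map in every coordinate system.

### 3.2 A family of networks

The box $\mathcal B$ consists of the quadruples $(\nu,\Gamma,\Xi,\beta)$ with

$$
|\nu|\le 1/L,\qquad |\Gamma-1|\le\tfrac14,\qquad |\Xi|\le\tfrac14,\qquad 1\le\beta\le2.
$$

Put

$$A=2\Gamma-\Xi,\qquad B=(\Gamma-\Xi)/2,\qquad d=A-B-\nu.$$

Then $A\in[\frac54,\frac{11}4]$, $B\in[\frac14,\frac34]$ and $d+\nu\in[1,2]$. Also $A-2B=\Gamma$ and $A-4B=\Xi$. For $\gamma\in[2,3]$ define

$$
c_1=L\Big(1-\frac1\gamma\Big)-d,\qquad c_0=c_1-\log\frac LA,\qquad Z=\log\frac LA-\frac1\gamma\log\frac{L}{\gamma B}, \tag{5}
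$$

$$
x_*=\frac1{\beta Z},\quad K=Ax_*^2e^{c_1},\quad y_*=\frac1{\gamma KZ},\quad b=\frac{\beta K-d/Z}{K-\beta},\quad \theta=-\frac bK. \tag{6}
$$

It remains to choose $\gamma$.

**Lemma 1:** *For large $L$ there is a unique $\gamma\in[2,3]$ such that*

$$\beta e^{-\gamma c_0}=Ly_*^2. \tag{7}$$

*It is continuous on $\mathcal B$, and $\gamma=2+O(L^{-1}\log L)$.*

**Proof:** By (5) and (6), equation (7) is equivalent to

$$(\gamma-2)c_1=\gamma\log\frac LA+\log\frac{\gamma^2A^2}{\beta^3Z^2L}.$$

Since $Z=(1-1/\gamma)\log L+O(1)$, the right side is $(\gamma-1)\log L+O(\log\log L)$. Its derivative in $\gamma$ is $O(\log L)$. The left side vanishes at $\gamma=2$ and has derivative at least $L/3$ on $[2,3]$. All assertions follow. ∎

With this choice,

$$c_0,\ c_1,\ \log K=L/2+O(\log L),\qquad Z\to\infty,\qquad b\approx\beta.$$

Moreover $\kappa_1\to1$, $\kappa_2\to2$, $m_1\to0$ and $Km_2\to0$. The map $(s,z)\mapsto(\eta,\zeta)$ is uniform and tangent to the identity.

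## 4 Analysis near the saddle point

The normal form below is classical for a fixed saddle (see Shilnikov et al., 1998). We need bounds that survive as $K\to\infty$, so we give a proof. Throughout this section we use the coordinates $(P,Q)=(\lambda s,z)$.

Call a change of coordinates $H$ *admissible* if

$$
H(P,Q)=\big(Pu_1(P,Q)+\lambda r_1(Q),\ \ Qu_2(P,Q)+\lambda r_2(P)\big), \tag{8}
$$

where $u_i,r_i$ are uniform, $u_i(0)=1$ and $r_i(0)=r_i'(0)=0$. A composition of admissible changes is admissible.

**Lemma 2:** *There are admissible coordinates $(p,q)=H(P,Q)$ and uniform functions $\alpha_1,\alpha_2$ such that, for $(\sigma p,q)$ in a bidisc of fixed radius, $F$ is given by*

$$
p'=\sigma p\,e^{-\tau\alpha_1(\sigma p,q)},\qquad q'=\lambda q\,e^{\tau\alpha_2(\sigma p,q)},\qquad \tau=\sigma pq. \tag{9}
$$

**Proof:** Say that $F$ has *cross form* if there is a uniform map $(f_1,f_2)$, tangent to the identity, such that

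$$F\big(\lambda f_1(P',Q),\,Q\big)=\big(P',\,\lambda f_2(P',Q)\big)$$

for all $(P',Q)$ in a fixed bidisc. In (4) we have $P'=\eta$. Inverting $(s,z)\mapsto(\eta,z)$ therefore puts $F$ in cross form.

Admissible changes preserve cross form. Indeed, let $(p,q)=H(\lambda f_1,Q)$ and $(p',q')=H(P',\lambda f_2)$. The map $(P',Q)\mapsto(p',q)$ is uniform and tangent to the identity, so it has a uniform inverse. By (8), $\sigma p$ and $\sigma q'$ are uniform functions of $(P',Q)$, with linear parts $P'$ and $Q$.

We make two admissible changes.

- **Straightening the invariant curves.** For $Q_0$ in a small fixed disc, consider
$$P_j=\lambda f_1(P_{j+1},Q_j),\qquad Q_{j+1}=\lambda f_2(P_{j+1},Q_j),\qquad j\ge0.$$
For large $K$, the right sides define a contraction on a fixed small ball of bounded sequences. Its fixed point gives $P_0=\lambda\omega_s(Q_0)$ with $\omega_s$ uniform and $\omega_s(0)=0$. At $Q_0=0$ the derivatives $\dot P_j$ with respect to $Q_0$ are bounded and satisfy $\dot P_j=\lambda\dot P_{j+1}$. Hence $\omega_s'(0)=0$. By uniqueness, the graph $P=\lambda\omega_s(Q)$ is forward invariant.

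  Reversing time gives a backward invariant graph $Q=\lambda\omega_u(P)$ with the same properties. The change $(P-\lambda\omega_s(Q),\,Q-\lambda\omega_u(P))$ is admissible. After it, $f_1(0,Q)=f_2(P',0)=0$. Thus
$$f_1=P'e^{a_1(P',Q)},\qquad f_2=Qe^{a_2(P',Q)},$$
with $a_i$ uniform and $a_i(0)=0$.

- **Removing the exponents on the axes.** The maps $G_u=\lambda f_1(\cdot,0)$ and $G_s=\lambda f_2(0,\cdot)$ contract by a factor $O(1/K)$. So the sums
$$\chi_i^u(P)=\sum_{j\ge0}a_i(G_u^j(P),0),\qquad \chi_i^s(Q)=\sum_{j\ge0}a_i(0,G_s^j(Q))$$
are uniform. Put $p=Pe^{\chi_1^u(P)-\chi_1^s(Q)}$ and $q=Qe^{\chi_2^s(Q)-\chi_2^u(P)}$. The new exponents $\log(p/(\lambda p'))$ and $\log(q'/(\lambda q))$ are, for $i=1$ and $i=2$,
$$a_i(P',Q)+\chi_i^u(P)-\chi_i^u(P')+\chi_i^s(Q')-\chi_i^s(Q).$$
They vanish when $Q=0$ and when $P'=0$, so they are divisible by $p'q$.

We now have $\sigma p=p'e^{p'q\tilde a_1}$ and $q'=\lambda qe^{p'q\tilde a_2}$, with $\tilde a_i(p',q)$ uniform. Inverting $(p',q)\mapsto(\sigma p,q)$ gives (9), with $\alpha_i=\tilde a_ie^{-p'q\tilde a_1}$. ∎

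We call $(p,q)$ the *normal coordinates*. From now on $u_i$ and $r_i$ refer to this $H$.

**Lemma 3:** *We have $\partial_Pu_1(0)=-\frac12+o(1)$ and $\partial_Pu_2(0)=-2+o(1)$. Furthermore, $\alpha_1(0)=\alpha_2(0)$ if and only if*

$$
R:=\frac{\theta(1-\theta)(\kappa_2^2-\kappa_1^2)}{\lambda-1}+\frac{(1-\theta)^2\kappa_2^2-\theta^2\kappa_1^2}{\sigma-1}+2\theta m_1-2(1-\theta)m_2
$$

*vanishes, and $KR=3\beta-4+o(1)$.*

**Proof:** The map (9) has no quadratic terms. Comparing the coefficients of $P^2$ in the first component of the conjugacy, and of $PQ$ in the second, gives

$$\partial_Pu_1(0)=-\frac{\eta_{ss}(0)}{2(1-\lambda)},\qquad \partial_Pu_2(0)=-\frac{\zeta_{sz}(0)}{1-\lambda}.$$

Here $\eta_{ss}(0)=(1-\theta)\kappa_1+\theta\kappa_2\to1$ and $\zeta_{sz}(0)=(1-\theta)\kappa_2+\theta\kappa_1\to2$. This proves the first assertion.

The logarithm of the Jacobian determinant of (9) is $2(\alpha_2(0)-\alpha_1(0))\sigma pq$, up to terms of order three. Let $\bar p=\sigma p$, and let $\Pi(\bar p,q)$ be the corresponding point $(U,V)$. Computing the determinant in the coordinates $(U,V)$ changes its logarithm by $\ell\circ F-\ell$, where $\ell=\log\det D\Pi$. This difference has no $\bar pq$ term, because $\sigma\lambda=1$ and (9) has no quadratic terms. Hence $2(\alpha_2(0)-\alpha_1(0))$ is the coefficient of $\bar pq$ in $\log h_1'(U)+\log h_2'(V)$.

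The linear part of $\Pi$ is $\bar pe_u+qe_s$. Let $v=(v_1,v_2)^T$ be its $\bar pq$ coefficient. The conjugacy gives

$$v=M(v+e),\qquad e=(-\theta\kappa_1,\ (1-\theta)\kappa_2)^T.$$

Expanding $e$ in the eigenvectors, we find

$$v=\frac{\theta(1-\theta)(\kappa_2-\kappa_1)}{\lambda-1}\,e_u+\frac{(1-\theta)\kappa_2+\theta\kappa_1}{\sigma-1}\,e_s.$$

The required coefficient is $\kappa_1v_1+\kappa_2v_2+2\theta m_1-2(1-\theta)m_2=R$. After multiplication by $K$, the four terms of $R$ are $3\beta+o(1)$, $-4+o(1)$, $o(1)$ and $o(1)$. ∎

The next lemma treats a passage of any length, including length zero.

**Lemma 4:** *Assume $\alpha_1(0)=\alpha_2(0)=\alpha$. Let $k\ge0$ and $\epsilon=\lambda^{k+1}$. Let $(p_0,q_0)$ be a complex point with $|p_0|\le L|\epsilon|$ and $|q_0|\le1/K$, and put $\tau_0=\sigma p_0q_0$. Then (9) applies to its first $k$ steps, and*

$$
p_k=\sigma^kp_0\,e^{-k\alpha\tau_0+\tilde O(\epsilon/K)},\qquad q_k=\lambda^kq_0\,e^{k\alpha\tau_0+\tilde O(\epsilon/K)}. \tag{10}
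$$

*In the coordinates of (4), the sum $\sum_{j<k}(|s_j|+|z_j|)$ is negligible.*

**Proof:** Note that $(k+1)^2|\epsilon|=O(1/K)$, uniformly in $k$. We show by induction that

$$|p_j|\le2K^j|p_0|,\qquad |q_j|\le2K^{-j}|q_0|,\qquad j\le k.$$

For $j<k$ these bounds imply

$$|\sigma p_j|\le2LK^{j-k},\qquad |q_j|\le2K^{-j-1},\qquad |\tau_j|\le4L|\epsilon|.$$

So (9) applies at step $j$. The exponents accumulated through this step are $O(kL|\epsilon|)$, which is negligible. This closes the induction.

It follows that $\tau_j=\tau_0+\tilde O(k\epsilon^2)$, and that $\sum_{j<k}(|\sigma p_j|+|q_j|)$ is negligible. Since $\alpha_i(\sigma p_j,q_j)=\alpha+O(|\sigma p_j|+|q_j|)$,

$$\sum_{j<k}\tau_j\alpha_i(\sigma p_j,q_j)=k\alpha\tau_0+\tilde O(k^2\epsilon^2)+\tilde O(\epsilon/K).$$

This proves (10). The last assertion follows because (8) gives $|s|+|z|=O(|\sigma p|+|q|)$. ∎

## 5 Analysis of the excursion through saturation

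We first describe the map when both neurons are close to their upper saturation level.

**Lemma 5:** *If $\operatorname{Re}s\ge c_0-1$, $\operatorname{Re}(s+z)\ge c_0-1$ and $|z|\le L$, then*

$$
s'\approx-d+Le^{-(s-c_0)}-\frac L\gamma e^{-\gamma(s+z-c_0)},\qquad z'\approx-Z. \tag{11}
$$

**Proof:** By (3), the distances of $h_1,h_2$ from their upper limits are

$$
\delta_1=\frac1{x_*}-h_1=\frac{e^{-U}/x_*^2}{1+(1-x_*)e^{-U}/x_*},\qquad
\delta_2=KZ-h_2=\frac{e^{-\gamma V}/(\gamma y_*^2)}{1+(1-y_*)e^{-\gamma V}/y_*}.
$$

We have $U\approx s$ and $V\approx s+z$. Equations (5) and (6) give $Ke^{-c_0}/x_*^2=L$. Together with (7), this shows that both denominators are $\approx1$ and that

$$
K\delta_1\approx Le^{-(s-c_0)},\qquad b\delta_2\approx\frac L\gamma e^{-\gamma(s+z-c_0)}. \tag{12}
$$

The definition of $b$ says that $bKZ-(K+b)/x_*=-d$. Therefore

$$s'=-(K+b)h_1+bh_2=-d+(K+b)\delta_1-b\delta_2.$$

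Finally, $z'=-(KZ+O(L))/K$. ∎

For complex $|\xi|,|q|\le L^{-2}$, the *exit point* $[\xi,q]$ is the point in the domain of $H$ with $s=c_0+\xi$ and second normal coordinate $q$. It is well defined, because $(P,Q)\mapsto(P,q)$ has a uniform inverse and $P=\lambda s$ is negligible.

Write the normal coordinates of the exit point and of its third iterate as

$$
[\xi,q]:\ \big(\lambda S(\xi,q),\,q\big),\qquad F^3[\xi,q]:\ \big(\phi(\xi,q),\,\lambda\psi(\xi,q)\big).
$$

The proof below shows that the third iterate does lie in the domain of $H$.

**Lemma 6:** *There is a negligible real $\xi_0$, continuous on $\mathcal B$, with $\phi_\xi(\xi_0,0)=0$. At $(\xi_0,0)$,*

$$
\begin{aligned}
&S=L/2+O(\log L),&&S_\xi\approx1,&&S_q=O(L),\\
&\psi=-\tfrac12+o(1),&&\psi_\xi\approx0,&&\psi_q=o(L),\\
&\phi=\nu+O(L^{-2}),&&\phi_q=-L(\Gamma+o(1)),\\
&\phi_{\xi\xi}=L(\Gamma+o(1)),&&\phi_{\xi q}=O(L),&&\phi_{qq}=L^2(\Xi+o(1)).
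\end{aligned}
$$

**Proof:** At the exit point, $z\approx\bar z(q)$ for a uniform function $\bar z(q)=q+O(q^2)$. By (8),

$$S\approx(c_0+\xi)\,u_1(0,\bar z(q))+r_1(\bar z(q)). \tag{13}$$

This gives the first row. We now follow the three steps.

- **First step.** Lemma 5 gives $(s_1,z_1)\approx(c_1+LE,\,-Z)$, where
$$E=e^{-\xi}-1-\frac{e^{-\gamma(\xi+\bar z(q))}-1}{\gamma}.$$
On our domain $LE=O(1/L)$. At the origin,
$$E=E_\xi=0,\quad E_q=1,\quad E_{\xi\xi}=1-\gamma,\quad E_{\xi q}=-\gamma,\quad E_{qq}=O(1). \tag{14}$$

- **Second step.** By (5), $c_1-Z-c_0=\gamma^{-1}\log(L/(\gamma B))>0$. So Lemma 5 applies again and gives $(s_2,z_2)\approx(\Phi(LE),\,-Z)$, where
$$\Phi(r)=-d+Ae^{-r}-Be^{-\gamma r}.$$
We have $\Phi(0)=\nu$, $\Phi'(0)=-\Gamma+o(1)$ and $\Phi''(0)=\Xi+o(1)$. In particular $s_2=O(1/L)$.

- **Third step.** At $(s_2,z_2)$ we have $\eta\approx h_1(s_2)$ and $\zeta\approx h_2(s_2-Z)-h_1(s_2)$. The image has $(P,Q)=(\eta,\lambda\zeta)$, which lies in the domain of $H$. By (8), $\phi\approx\bar\phi(s_2)$ and $\psi\approx\bar\psi(s_2)$, with the uniform functions
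$$
\begin{aligned}
\bar\phi(s)&=h_1(s)\,u_1(h_1(s),0),\\
\bar\psi(s)&=\big(h_2(s-Z)-h_1(s)\big)\,u_2(h_1(s),0)+r_2(h_1(s)).
\end{aligned}
$$

On a fixed disc, $h_1(s)=e^s-1+o(1)$ and $h_2(s-Z)=-\frac12+o(1)$. Hence $\bar\phi(0)=0$, $\bar\phi'(0)=1$ and $\bar\psi(0)=-\frac12+o(1)$. Lemma 3 gives

$$\bar\phi''(0)=1+2(-\tfrac12)+o(1)=o(1),\qquad \bar\psi'(0)=-1+(-\tfrac12)(-2)+o(1)=o(1).$$

Put $\Phi_1=\bar\phi\circ\Phi$ and $\Phi_2=\bar\psi\circ\Phi$. Then

$$\phi\approx\Phi_1(LE),\qquad \psi\approx\Phi_2(LE), \tag{15}$$

and at zero

$$\Phi_1=\nu+O(\nu^2),\quad \Phi_1'=-\Gamma+o(1),\quad \Phi_1''=\Xi+o(1),\quad \Phi_2=-\tfrac12+o(1),\quad \Phi_2'=o(1).$$

By (14) and (15), $\phi_\xi(0,0)\approx0$. Also $\phi_{\xi\xi}(\xi,0)=L(\Gamma+o(1))$ for real $|\xi|\le L^{-2}/2$. So $\phi_\xi(\cdot,0)$ has a unique zero $\xi_0$ in this interval. It is negligible and continuous in the parameters.

Moving from $(0,0)$ to $(\xi_0,0)$ changes each listed quantity negligibly. The remaining estimates now follow from (14), (15) and the chain rule. ∎

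## 6 Coexistence of attractive orbits of all periods greater than one

In this section all derivatives of $S,\phi,\psi$ are evaluated at $(\xi_0,0)$. The values there are denoted by $S_0,\phi_0,\psi_0$. Define

$$
D_2=\tfrac12\phi_{\xi\xi},\qquad D_1=\phi_{\xi q}\psi_0,\qquad D_0=\phi_q\psi_q\psi_0+\tfrac12\phi_{qq}\psi_0^2-S_q\psi_0.
$$

Lemma 6 gives $D_2=L(\Gamma/2+o(1))$, $D_1=O(L)$ and $D_0=L^2(\Xi/8+o(1))$.

**Lemma 7:** *For every sufficiently large $L$ there is a point of $\mathcal B$ at which*

$$
\phi_0=0,\qquad \phi_q\psi_0=S_0,\qquad (D_1-1)^2-4D_0D_2=1,\qquad R=0. \tag{16}
$$

*At this point $\beta=\frac43+o(1)$.*

**Proof:** By Lemmas 3 and 6,

$$
\begin{aligned}
\phi_0&=\nu+O(L^{-2}),\\
\phi_q\psi_0-S_0&=\tfrac12L\,(\Gamma-1+o(1)),\\
(D_1-1)^2-4D_0D_2-1&=-\tfrac14L^3\,(\Gamma\Xi+o(1)),\\
KR&=3\beta-4+o(1).
\end{aligned}
$$

These functions are continuous on $\mathcal B$. They have opposite signs on the pairs of faces $\nu=\pm1/L$, $\Gamma=1\pm\frac14$, $\Xi=\pm\frac14$ and $\beta\in\{1,2\}$, respectively. The Poincaré–Miranda theorem gives a common zero, and the last line gives the value of $\beta$. ∎

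None of the conditions (16) involves a period. We can now state the main result.

**Theorem 1:** *For every $\delta\in(0,1)$ there is a network (1) that has, for every $n\ge2$, an orbit $\mathcal O_n$ of least period $n$ whose multipliers have modulus less than $\delta$. Its weights satisfy*

$$w_{11},w_{21}<0,\qquad w_{12},w_{22}>0,\qquad \det W>0.$$

**Proof:** Take $L$ large and the parameters from Lemma 7. By (2) and (6),

$$W=\frac K{x_*}\left[\begin{pmatrix}-1&1\\-2&2\end{pmatrix}+o(1)\right].$$

Since $\det M=1$, we also have $\det W>0$.

**Period two.** Consider the complex bidisc of radius $\frac14$ about $(s,z)=(-d,-Z)$. On it, $\operatorname{Re}s\le-\frac12$, so $\operatorname{Re}h_1(U)\le-\frac13$. Both $h_1$ and $h_2$ are bounded there. Hence $\operatorname{Re}s'\ge K/4$ and $z'\approx0$.

Lemma 5 applies to the image and gives $F^2\approx(-d,-Z)$ on the bidisc. So $F^2$ maps the concentric real square of radius $\frac18$ into itself, with negligible derivative. Its fixed point has least period two, because $s<0<s'$.

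**Period $n=k+3$, with $k\ge0$.** We rescale the return map near the exit point, as is usual for homoclinic tangencies (Palis & Takens, 1993). Since $R=0$, Lemma 3 gives $\alpha_1(0)=\alpha_2(0)=:\alpha$. Put

$$\epsilon=\lambda^{k+1},\qquad \hat\epsilon=\epsilon\,e^{k\alpha\epsilon S_0\psi_0},\qquad X_*=-\frac{D_1}{2D_2},\qquad Y_*=\psi_q\psi_0.$$

Then $\hat\epsilon/\epsilon\approx1$, $X_*=O(1)$ and $Y_*=o(L)$. For complex $|X-X_*|,|Y-Y_*|\le1$, start at the exit point $[\xi,q]$ with

$$\xi=\xi_0+\hat\epsilon X,\qquad q=\hat\epsilon\psi_0+\hat\epsilon^2Y. \tag{17}$$

Derivatives of $S,\phi,\psi$ of order at most three are $\tilde O(1)$ near this point, by Cauchy's estimates. Using $\phi_0=\phi_\xi=0$ and $\phi_q\psi_0=S_0$, Taylor's formula gives

$$
\begin{aligned}
\phi(\xi,q)&=\hat\epsilon S_0+\hat\epsilon^2\big(D_2X^2+D_1X+\tfrac12\phi_{qq}\psi_0^2+\phi_qY\big)+\tilde O(\epsilon^3),\\
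\psi(\xi,q)&=\psi_0+\hat\epsilon(\psi_\xi X+Y_*)+\tilde O(\epsilon^2).
\end{aligned} \tag{18}
$$

Thus the point $(p_0,q_0)=(\phi,\lambda\psi)$, reached after three steps, satisfies the hypotheses of Lemma 4. For this point,

$$\tau_0=\phi\psi=\epsilon S_0\psi_0+\tilde O((k+1)\epsilon^2).$$

Since $(k+1)^2|\epsilon|=O(1/K)$, we obtain $\epsilon e^{k\alpha\tau_0}=\hat\epsilon(1+\tilde O(\epsilon/K))$. By (10), after $k$ further steps the normal coordinates are $(\lambda\bar S,\bar q)$, where

$$
\bar S=\frac{\phi(\xi,q)}{\hat\epsilon}\big(1+\tilde O(\epsilon/K)\big),\qquad \bar q=\hat\epsilon\,\psi(\xi,q)\big(1+\tilde O(\epsilon/K)\big). \tag{19}
$$

Both $\bar S-S_0$ and $\bar q$ are $\tilde O(\epsilon)$. By (13), the equation $S(\bar\xi,\bar q)=\bar S$ has a solution $\bar\xi=\xi_0+\tilde O(\epsilon)$, holomorphic in $(X,Y)$. The new point is therefore the exit point $[\bar\xi,\bar q]$, and

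$$S_\xi\cdot(\bar\xi-\xi_0)=\bar S-S_0-S_q\bar q+\tilde O(\epsilon^2).$$

Define $(\bar X,\bar Y)$ from $(\bar\xi,\bar q)$ as in (17). Substitute (18) and (19), and use $S_\xi\approx1$ and $\psi_\xi\approx0$. The map $F^n$ becomes

$$\bar X\approx D_2X^2+D_1X+D_0+\phi_q(Y-Y_*),\qquad \bar Y\approx Y_*.$$

The third condition in (16) says that the critical point $X_*$ of $D_2X^2+D_1X+D_0$ is fixed by this polynomial. Hence

$$
\bar X-X_*\approx D_2(X-X_*)^2+\phi_q(Y-Y_*),\qquad \bar Y-Y_*\approx0. \tag{20}
$$

The errors are holomorphic and negligible, uniformly in $k$. So are their derivatives on the half-size bidisc.

Use the norm $\|(X,Y)\|=\max(|X|,L^2|Y|)$, and consider the real ball of radius $L^{-2}$ about $(X_*,Y_*)$. Since $D_2$ and $\phi_q$ are $O(L)$, the map (20) has derivative of norm $O(1/L)$ on this ball. It moves the center by a negligible amount. It is therefore a contraction of the ball into itself, and its fixed point has multipliers $O(1/L)$.

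Along the resulting orbit, the values of $(s,z)$ are

$$
\approx(c_0,0),\qquad \approx(c_1,-Z),\qquad \approx(\nu,-Z),\qquad\text{and then $k$ points }\approx(0,0). \tag{21}
$$

The first kind of point occurs exactly once, so the least period is $k+3$.

No estimate depends on $k$. One sufficiently large $L$ therefore serves all periods. ∎

An attractive periodic orbit persists under small changes of the parameters. This gives a robust finite version.

**Corollary 1:** *For every $n_0\ge2$, the networks (1) with attractive orbits of all least periods $2,\dots,n_0$ contain a non-empty open subset of the six-dimensional parameter space.*

## 7 Position of the orbits and the number of neurons

### 7.1 The orbits in the network state space

For $|w_{11}|,|w_{22}|>4$, the regions $R_i^A$, $R_i^S$ and $R_i^R$ of Tiňo et al. (2001, Section 5), with parameters $(|w_{11}|,|w_{22}|)$, are determined by

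$$J_1=|w_{11}|\,x(1-x),\qquad J_2=|w_{22}|\,y(1-y).$$

Both numbers are below one in the *corner regions* $R_i^A$. Both exceed one in the *central region* $\bigcup_iR_i^R$.

Their Theorem 5, on periodic sets, rests on a different fact: the geometric mean of $|\det DF|$ along an attractive orbit is less than one. Our example limits what either approach can give.

**Theorem 2:** *The network and orbits of Theorem 1 can be chosen with the following properties.*

1. *For $n\ge3$, no point of $\mathcal O_n$ lies in a corner region, and at least $n-2$ points lie in the central region.*
2. *The geometric mean of $|\det DF|$ along $\mathcal O_n$ tends to one as $n\to\infty$.*
3. *There is one threshold $\vartheta\in(0,1)$ such that, for each $n\ge2$, the trajectories from some non-empty open set of initial states satisfy $x_j>\vartheta$ exactly when $n$ divides $j$.*

**Proof:** By (2) and (3),

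$$J_1=|M_{11}|h_1'(U),\qquad J_2=|M_{22}|h_2'(V),$$

where $|M_{11}|=K+O(1)$ and $M_{22}\approx\beta=\frac43+o(1)$. In the notation of Lemma 5, $h_1'=x\delta_1$ and $h_2'=\gamma y\delta_2$. Equations (3) and (12) give the following values at the points (21), each up to a factor $1+o(1)$.

| Point | $J_1$ | $J_2$ | $K\delta_1$ |
|---|---|---|---|
| first | $L$ | $L$ | $L$ |
| second | $A$ | $2B$ | $A$ |
| third | $K$ | $\frac43e^{-\gamma Z}$ | $K/x_*$ |
| remaining $n-3$ | $K$ | $\frac43$ | $K/x_*$ |

Since $A\ge\frac54$, the first assertion follows.

For the second assertion, fix the network. The product of determinants along a periodic orbit does not depend on the coordinates, so we may use $\det DF=h_1'(U)h_2'(V)$. By the last part of Lemma 4, the $n-3$ points near the saddle together contribute a factor between $\frac12$ and $2$. The other three points stay in a compact set on which the determinant is positive. The whole product thus lies between two positive constants independent of $n$, and its $n$-th root tends to one.

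For the third assertion, note that $\delta_1=(1-x)/(x_*(1-x_*))$. Put $\vartheta=1-3x_*(1-x_*)/K$, so that $x>\vartheta$ means $K\delta_1<3$. Since $A\le\frac{11}4$, the table shows that this holds at exactly one point of $\mathcal O_n$ for $n\ge3$. On $\mathcal O_2$ it holds exactly at the point with $s\ge K/4$. At all other points the reverse inequality is strict. A small neighborhood of the distinguished point is the required open set. ∎

Thus the corner regions need not contain even one point of an attractive cycle. The determinant bound cannot be lowered from $1$ to $1-c$, even if $c>0$ may depend on all the weights and inputs. And one network with one read-out counts stably modulo every $n\ge2$, with the initial state selecting the modulus.

### 7.2 Networks with N neurons

The example needs two neurons, and it needs the two connections between them to have opposite signs. This follows from the Lyapunov argument of Marcus and Westervelt (1989), which we recall.

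If there is one neuron, or if there are two with $w_{12}w_{21}>0$, then $CW$ is symmetric for some positive diagonal matrix $C$. Summing around a periodic orbit of state vectors $\mathbf x^{(j)}$ gives

$$\sum_j(\mathbf x^{(j+1)}-\mathbf x^{(j-1)})^TC\,g^{-1}(\mathbf x^{(j+1)})=\sum_j(\mathbf x^{(j+1)}-\mathbf x^{(j-1)})^TC(W\mathbf x^{(j)}+t)=0.$$

A primitive $\mathcal G$ of $g^{-1}$ is strictly convex, so $(r'-r)g^{-1}(r')\ge\mathcal G(r')-\mathcal G(r)$, with equality only for $r'=r$. These lower bounds sum to zero around the orbit. Hence $\mathbf x^{(j+1)}=\mathbf x^{(j-1)}$, and the period is at most two.

In the other direction, one more neuron supplies the missing period.

**Theorem 3:** *For every $N\ge3$ there is an $N$-neuron logistic network, with a non-singular weight matrix having some zero entries, that has an attractive orbit of every least period $n\ge1$.*

**Proof:** Add to the network of Theorem 1 a neuron $x_3'=g(8x_3-4)$. It has two attractive fixed points $e_-<\frac12<e_+$. Add $\omega(x_3-e_-)$ to the inputs of both original neurons.

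When $x_3=e_-$, the original dynamics is unchanged. When $x_3=e_+$ and $\omega$ is large, the map of the first two neurons is a contraction of the closed unit square, and so has an attractive fixed point. Let every further neuron follow the uncoupled contraction $x_i'=g(x_i)$.

The Jacobians are block triangular, so all these orbits are attractive. The weight matrix is block triangular with non-singular diagonal blocks. ∎

## 8 Relation to globally resonant homoclinic tangencies

Muni et al. (2021) consider periodic orbits that make one excursion along a homoclinic orbit. In the orientation-preserving case, their mechanism for infinitely many attractive orbits requires four equalities. All four hold in our network.

- The eigenvalues of the saddle satisfy $\sigma\lambda=1$.
- The point $[\xi_0,0]$ of the unstable curve is mapped by $F^3$ onto the stable curve with quadratic contact, since $\phi_0=\phi_\xi=0$ and $\phi_{\xi\xi}\ne0$.
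- Their global resonance condition is, in our coordinates, $\phi_q\psi_0=S_0$.
- The leading resonant coefficients in (9) sum to zero, since $\alpha_1(0)=\alpha_2(0)$.

Because $W$ is non-singular, the network map is a real-analytic diffeomorphism onto its image. The standard excitatory–inhibitory pair therefore provides the kind of example that Muni et al. (2022) ask for. We know of no earlier one among smooth, non-area-preserving maps arising from applications.

Their general theorem concerns sufficiently large periods. We obtain every period from three onward because Lemmas 2 and 4 hold uniformly as $K\to\infty$.

## 9 Conclusion

The fixed points of a two-neuron sigmoid network can be studied through a few regions of the state space. Its attractive periodic sets admit no finite list: one such network has attractive orbits of every period $n\ge2$. For $n\ge3$ these orbits avoid the corner regions, and along long orbits the determinant bound of Tiňo, Horne and Giles is asymptotically attained.

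The construction proves that suitable weights exist but does not give their numerical values. Every finite collection of the orbits survives small changes of the weights, but we do not claim this for the whole family. Nor can infinitely many disjoint basins in the unit square all contain discs of a common radius. We leave open whether two neurons can support an attractive fixed point together with attractive orbits of all the other periods.

## References

Casey, M. P. (1996). The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 8(6), 1135–1178.

Gonchenko, S. V., & Shilnikov, L. P. (2005). On two-dimensional area-preserving maps with homoclinic tangencies that have infinitely many generic elliptic periodic points. *Journal of Mathematical Sciences*, 128, 2767–2773.

Kumar, A., Khina, A., Mallmann-Trenn, F., & Natale, E. (2026). Beyond fixed points: Superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611.

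Marcus, C. M., & Westervelt, R. M. (1989). Dynamics of iterated-map neural networks. *Physical Review A*, 40, 501–504.

Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana* (2), 3, 5–7.

Muni, S. S., McLachlan, R. I., & Simpson, D. J. W. (2021). Homoclinic tangencies with infinitely many asymptotically stable single-round periodic solutions. *Discrete and Continuous Dynamical Systems*, 41. arXiv:2006.01405.

Muni, S. S., McLachlan, R. I., & Simpson, D. J. W. (2022). Unfolding globally resonant homoclinic tangencies. *Discrete and Continuous Dynamical Systems*, 42. arXiv:2108.07476.

Newhouse, S. E. (1979). The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms. *Publications Mathématiques de l'IHÉS*, 50, 101–151.

Palis, J., & Takens, F. (1993). *Hyperbolicity and sensitive chaotic dynamics at homoclinic bifurcations.* Cambridge: Cambridge University Press.

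Pasemann, F. (2002). Complex dynamics and the structure of small neural networks. *Network: Computation in Neural Systems*, 13, 195–216.

Rodriguez, P., Wiles, J., & Elman, J. L. (1999). A recurrent neural network that learns to count. *Connection Science*, 11, 5–40.

Shilnikov, L. P., Shilnikov, A. L., Turaev, D. V., & Chua, L. O. (1998). *Methods of qualitative theory in nonlinear dynamics, Part I.* Singapore: World Scientific.

Tiňo, P., Horne, B. G., & Giles, C. L. (2001). Attractive periodic sets in discrete-time recurrent networks (with emphasis on fixed-point stability and bifurcations in two-neuron networks). *Neural Computation*, 13(6), 1379–1414.

Wang, X. (1991). Period-doublings to chaos in a simple neural network: An analytical proof. *Complex Systems*, 5, 425–441.

Wu, J., & Zhang, R. (2004). A simple delayed neural network with large capacity for associative memory. *Discrete and Continuous Dynamical Systems, Series B*, 4.
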